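\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hI}{\widehat{\mathcal{I}}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\Fair}{\mathrm{Fair}}
\newcommand{\hFair}{\widehat{\mathrm{Fair}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\badr}{\textsc{badr}}
\newcommand{\myparagraph}[1]{\par\medskip\noindent\textbf{#1.}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
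\DeclareMathOperator{\KL}{KL}

\title[Pareto inefficiency and fairness overfitting]
{Pareto Inefficiency and Fairness Overfitting\\
Sharp Rates for Regularized Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Group fairness is enforced on a training sample, but it matters on new
individuals. For $\ell_2$-regularized linear classifiers with bounded features
and a convex Lipschitz loss, we show that the worst-case difference between the
two is set by the model's \emph{Pareto inefficiency} $\eta$, the largest amount
by which all regularized group losses can be lowered at once. Suppose that each
acceptance rate is estimated from at least $n$ points, that the total sample
size is polynomial in $n$, and that the regularization is fixed. Then every
model whose scores have bounded density has a train--test gap of order at most
\[
(\log n)^{3/4}\,n^{-1/2}+(\eta/n)^{1/3}
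\]
in exact demographic parity, equal opportunity and equalized odds. This holds in
any dimension, however the model was trained. For logistic regression and
demographic parity, both terms are optimal up to constants, the first with $n$
groups and the second already with two. For small $\eta$, the same expression is
the minimax regret against the fairest such model of inefficiency at most $\eta$.
In this setting, selection on the Pareto front therefore needs about
$\varepsilon^{-2}$ samples per group, whereas fairness-constrained learning can
need $\varepsilon^{-3}$.
\end{abstract}

\maketitle

\section{Introduction}

A fair classifier is usually obtained by making the acceptance rates of several
groups agree on a training sample. Two objections are commonly raised against
this practice. The agreement may not persist on new data \cite{cotter}, and the
resulting model may serve every group worse than another available model
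\cite{martinez,zietlow}. Tanji, Vaiter and Laguel \cite{tvl} address the second
objection with \badr, a bilevel program that minimizes a fairness metric over the
Pareto front of the group losses. They leave the first as an open problem, and ask
how much of the fairness gained on the empirical front is retained out of sample.

Standard tools give weak answers, because acceptance rates are discontinuous
functions of the sample. With $n$ points per group in dimension $d$,
Vapnik--Chervonenkis theory gives a gap of order $\sqrt{d/n}$, which is vacuous
in high dimension. The usual margin bound removes $d$, but gives only $n^{-1/4}$
when the scores have bounded density. Stability gives good bounds for fixed group
weights, whereas \badr{} fits one weight per group to the very statistic that it
reports.

In this work, we show that the two objections are quantitatively linked. Consider
regularized linear classifiers with bounded features and bounded score density. A
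model whose regularized training losses cannot all be lowered by more than $\eta$
has a train--test fairness gap of order at most $n^{-1/2}+(\eta/n)^{1/3}$, with a
logarithmic factor on the first term. Searching the whole Pareto front thus costs
little more than evaluating a single model. A larger gap is possible only away
from the front, and the cube root describes exactly how it can grow.

\subsubsection*{Related work}

\myparagraph{Generalization of fairness}
Guarantees for exact group fairness are typically expressed through the capacity
of the whole hypothesis class \cite{woodworth,agarwal}. Cotter et al.\
\cite{cotter} avoid this dependence with a separate validation set and randomized
classifiers. Bastian et al.\ \cite{bastian} give PAC-Bayesian certificates for
stochastic and deterministic classifiers. Our bounds concern deterministic
classifiers and use the training sample alone.

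\myparagraph{Multi-objective learning}
Cortes et al.\ \cite{cortes} and S\'uken\'ik and Lampert \cite{sukenik} transfer
uniform convergence of each objective to scalarizations and Pareto fronts. Wegel
et al.\ \cite{wegel} estimate Pareto points under structural assumptions such as
sparsity. To our knowledge, proximity to the front has not been used to bound the
overfitting of a separate, discontinuous criterion.

\myparagraph{Margins, stability and chaining}
Let $\mu$ be the regularization parameter. At margin $\gamma$, norm-based bounds
\cite{bm} have complexity $1/(\mu\gamma^2)$. The closest precedent for our result
is the stability bound of Bousquet and Elisseeff \cite{be}, which has complexity
$1/(\mu\gamma)$ for one weighting fixed in advance. We obtain this complexity, up
to logarithms, for all weightings at once. Related gains from combining $\ell_1$
and $\ell_2$ geometry occur for shattering dimensions \cite{ms} and kernel
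coresets \cite{pt}. A cubic dependence on the accuracy also occurs for Gaussian
hyperplane tessellations \cite{dms}.

Our proof uses the Gaussian posteriors of Langford and Shawe-Taylor \cite{ls},
Catoni's exchangeable priors \cite{catoni}, and Talagrand's majorizing measure
theorem \cite{talagrand}. Audibert and Bousquet \cite{ab} combined PAC-Bayesian
bounds with generic chaining. Mourtada \cite{mourtada} studies the relation
between Gaussian width and the coding cost of a Gaussian location family.

\subsubsection*{Contributions}
All results are for regularized linear classifiers with bounded features, under a
condition on the mass of scores near the decision threshold.

\myparagraph{A bound driven by inefficiency}
Theorem~\ref{thm:gap} bounds the train--test gap of all models simultaneously. It
does not involve the dimension, it depends on the number of groups only through
the logarithm of the sample size, and every quantity in it can be computed from
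the training set.

\myparagraph{Guarantees for fair selection}
Theorem~\ref{thm:select} gives an estimator that competes, at the same rate, with
the fairest population model of a given inefficiency. It also covers global
minimizers of the exact training metric over the empirical front.

\myparagraph{Matching lower bounds}
Theorem~\ref{thm:lower} shows that the gap bound and the estimator are optimal up
to absolute constants for logistic regression and demographic parity, over a
polynomial range of parameters. This includes the power $3/4$ of the logarithm.

\subsubsection*{Organization of the paper}
Section~\ref{sec:setting} defines the setting and Section~\ref{sec:results} states
the results. Appendix~\ref{app:upper} proves the upper bounds and
Appendix~\ref{app:lower} the lower bounds.

\section{Measuring inefficiency and unfairness}\label{sec:setting}

There are $S\ge2$ groups. Group $a$ has a law $P_a$ on $\R^d\times\{-1,1\}$, from
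which we observe an i.i.d.\ sample of fixed size with empirical law $\hP_a$. The
samples are independent, and $x_1,\dots,x_N$ lists all their feature vectors. A
model $w\in\R^d$ gives $x$ the score $\ip wx$, and accepts $x$ when
$h_w(x)=\one\{\ip wx\ge0\}$ equals one. We write $Qf$ for the mean of $f$ under
$Q$, and $\Delta_S$ for the probability simplex. The letter $C$ and the symbol
$\lesssim$ refer to absolute constants.

\subsection{Group losses and Pareto inefficiency}
As in the learning models of \cite{tvl}, each group loss includes a ridge term:
\[
F_a(w)=P_a\,\ell(\ip wx,y)+\tfrac\mu2\|w\|^2,\qquad
\hF_a(w)=\hP_a\,\ell(\ip wx,y)+\tfrac\mu2\|w\|^2 .
\]

\begin{assumption}\label{as:loss}
The features satisfy $\|x\|\le1$, and $0<\mu\le1$. For each $y$, the function
$\ell(\cdot,y)$ is convex, nonnegative and $1$-Lipschitz, with $\ell(0,y)\le1$.
\end{assumption}

The logistic and hinge losses qualify. For $\lambda\in\Delta_S$, let $w_\lambda$
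minimize $F_\lambda=\sum_a\lambda_aF_a$, and let $\hw_\lambda$ minimize
$\hF_\lambda=\sum_a\lambda_a\hF_a$.

\begin{definition}[Pareto inefficiency]
The population and empirical inefficiencies of $w$ are
\[
\cI(w)=\sup_{v\in\R^d}\min_a\,[F_a(w)-F_a(v)],\qquad
\hI(w)=\sup_{v\in\R^d}\min_a\,[\hF_a(w)-\hF_a(v)].
\]
\end{definition}

Computing $\hI(w)$ is a convex problem. Since $\Delta_S$ is compact, the minimax
theorem gives
\begin{equation}\label{eq:dual}
\cI(w)=\min_{\lambda\in\Delta_S}[F_\lambda(w)-F_\lambda(w_\lambda)],\qquad
\hI(w)=\min_{\lambda\in\Delta_S}[\hF_\lambda(w)-\hF_\lambda(\hw_\lambda)].
\end{equation}
The minimizers $w_\lambda$ are unique, so $\cI(w)=0$ exactly when $w$ is Pareto
efficient. Likewise, $\hI$ vanishes exactly on the empirical front
$\{\hw_\lambda:\lambda\in\Delta_S\}$, which is the set searched by \badr.

\subsection{Exact fairness metrics}
A metric compares acceptance rates across \emph{cells}. The cells are either the
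groups or the (group, label) pairs. Cell $c$ has feature law $P_c$, empirical law
$\hP_c$, and rates $p_c(w)=P_ch_w$ and $\widehat p_c(w)=\hP_ch_w$.

\begin{assumption}\label{as:metric}
We have $\Fair(w)=\Psi((p_c(w))_c)$ and $\hFair(w)=\Psi((\widehat p_c(w))_c)$,
where $\Psi$ is $4$-Lipschitz for the supremum norm.
\end{assumption}

This covers demographic parity, $\max_ap_a-\min_ap_a$. It also covers equal
opportunity and equalized odds \cite{hardt}, which are the same range taken over
the cells with label $1$, and the sum of the ranges for the two labels.

Let $n$ be the size of the smallest cell, and set
\[
\tau=\sqrt{(\log N)/n}.
\]
We assume $n\ge3$. When the cells involve labels, $n$ is random, and our
statements apply to the outcomes that meet their conditions on $n$.

\subsection{Scores near the threshold}

\begin{definition}[Spread]
Let $B\ge1$, $\beta\ge0$ and $Q\in\{P,\hP\}$. A model $w$ is
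\emph{$(B,\beta)$-spread under $Q$} if
\[
Q_c\{x:|\ip wx|\le\gamma\}\le B\gamma+\beta
\qquad\text{for all cells $c$ and all $\gamma\ge0$.}
\]
It is \emph{$B$-spread} if it is $(B,0)$-spread under $P$.
\end{definition}

A model whose score has density at most $B/2$ in each cell is $B$-spread. The
condition concerns only the model at hand, and its empirical version can be read
from the training scores.

Some condition of this kind is needed. Let group 1 be uniform on $d\gg n$
orthonormal vectors with label $-1$, and let group 2 have $x=0$. With the logistic
loss, the minimizer of $\hF_1$ rejects the observed members of group 1 and accepts
everyone else. It lies on the empirical front, yet its gap in demographic parity
is close to one.

\section{Out-of-sample guarantees}\label{sec:results}

All our results are expressed through the rate
\begin{equation}\label{eq:rate}
\cE(B,\eta)=\tau+\Big(\frac{B\sqrt{\log N}\,\log n}{\mu n}\Big)^{1/2}
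+\Big(\frac{B^2\eta}{\mu n}\Big)^{1/3}.
\end{equation}
When $\log N\lesssim\log n$, this is of order
$(\log n)^{3/4}\sqrt{B/(\mu n)}+(B^2\eta/(\mu n))^{1/3}$.

\subsection{The train--test gap}

\begin{theorem}\label{thm:gap}
Under Assumptions~\ref{as:loss} and~\ref{as:metric}, the following holds with
probability at least $1-1/N$. For all $B\ge1$, all $\beta\ge0$ and all $w\in\R^d$
that are $(B,\beta)$-spread under $P$ or under $\hP$,
\[
|\Fair(w)-\hFair(w)|\le C\big(\beta+\cE(B,\hI(w))\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:gap}.

\begin{remark}
The theorem can be read in reverse. Suppose that a $(B,\beta)$-spread model has a
gap $g\ge2C(\beta+\cE(B,0))$. Then another model lowers the regularized training
loss of \emph{every} group by at least $\mu ng^3/(8C^3B^2)$.
\end{remark}

\begin{remark}
For $\gamma\in(0,1]$, every model is $(1/\gamma,\beta)$-spread under $\hP$, where
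$\beta$ is the largest fraction of a cell with scores in $[-\gamma,\gamma]$. The
theorem thus contains a margin bound that needs no density assumption. On the
empirical front it reads $\beta+(\mu\gamma n)^{-1/2}$ up to logarithms, in place
of the usual $\beta+(\mu\gamma^2n)^{-1/2}$.
\end{remark}

\begin{remark}
The proof uses only the distance from $w$ to $\mu^{-1}\conv\{\pm x_i\}$; see
Proposition~\ref{prop:hull}. It therefore applies to weights that depend on labels
or on individuals. For fixed $\mu$ and $B$, it also gives the rate $\cE(B,0)$ for
any $B$-spread iterate within distance $n^{-1/4}$ of the empirical front.

Theorem~\ref{thm:gap} further holds for the square and squared hinge losses used
in \cite{tvl}. These satisfy $|\ell'|^2\le4\ell$, and the weighted mean of $\ell$
at $\hw_\lambda$ is at most $\hF_\lambda(0)\le1$. The weighted mean of $|\ell'|$
is then at most $2$, so $\hw_\lambda\in2\mu^{-1}\conv\{\pm x_i\}$.
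\end{remark}

\subsection{Learning the fairest nearly efficient model}
Given $B$ and a budget $\eta$, set $\eta^+=(\sqrt\eta+C_0\tau/\sqrt\mu)^2$, where
$C_0$ is a sufficiently large absolute constant. We consider the estimator
\begin{equation}\label{eq:est}
\hw\in\operatorname*{argmin}\big\{\hFair(w):\ \hI(w)\le\eta^+,\
w\text{ is $(B,4\tau)$-spread under }\hP\big\}.
\end{equation}
Since $\hFair$ takes finitely many values, a minimizer exists whenever the
constraints can be met.

\begin{theorem}\label{thm:select}
Let Assumptions~\ref{as:loss} and~\ref{as:metric} hold, with $\tau^2\le\mu$ and
$\eta\in[0,1]$. Fix any $B$-spread model $w^\star$ with $\cI(w^\star)\le\eta$,
independently of the sample. With probability at least $1-2/N$:
\begin{enumerate}
\item[(a)] Problem \eqref{eq:est} is feasible, and its solutions satisfy
\[
\Fair(\hw)\le\Fair(w^\star)+C\,\cE(B,\eta),\qquad
\cI(\hw)\le\eta+C\tau/\sqrt\mu .
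\]
\item[(b)] If $\eta=0$, every minimizer $\widetilde w$ of $\hFair$ over the
empirical front has $\cI(\widetilde w)\le C\tau/\sqrt\mu$. If $\widetilde w$ is
also $(B,4\tau)$-spread under $P$ or under $\hP$, then
\[
\Fair(\widetilde w)\le\Fair(w^\star)+C\big(\cE(B,0)+B\tau/\mu\big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:select}. Theorem~\ref{thm:gap} and part (b)
answer the question of \cite{tvl} in the present setting. The value reported on the
empirical front is accurate out of sample, and its minimizer competes with the
population front, both at a nearly parametric rate.

\subsection{Lower bounds}
A learner is any map, possibly randomized, from samples to $\R^d$.

\begin{theorem}\label{thm:lower}
There are absolute constants $n_0$ and $c_0>0$ with the following property. Let
$n\ge n_0$, $0<\mu\le1$, $B\ge24$, $B/\mu\le n^{1/4}$ and $\eta\in[0,1]$. Consider
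the logistic loss, demographic parity, and $S=n$ groups with $n$ points each. In
some dimension $d$, there is a finite family of instances satisfying
Assumption~\ref{as:loss} such that:
\begin{enumerate}
\item[(a)] On one instance, with probability at least $1/5$, some $B$-spread model
$w$ has
\[
\hI(w)\le\eta\qquad\text{and}\qquad|\Fair(w)-\hFair(w)|\ge c_0\,\cE(B,\eta).
\]
\item[(b)] For every learner $\hw$, there are an instance and a $B$-spread model
$w^\star$ with $\cI(w^\star)\le\eta$ such that, with probability at least $1/5$,
\[
\cI(\hw)>1/60\qquad\text{or}\qquad
\Fair(\hw)\ge\Fair(w^\star)+c_0\,\cE(B,\eta).
\]
\end{enumerate}
If $\eta\ge1/n$, both statements also hold for $S=2$, with
$(B^2\eta/(\mu n))^{1/3}$ in place of $\cE(B,\eta)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{remark}
In this range of parameters, for $\eta\le1/100$ and large $n$,
Theorem~\ref{thm:select} gives $\cI(\hw)\le1/60$. Hence $\cE(B,\eta)$ is the
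minimax regret up to absolute constants. For fixed $\mu$ and $B$, an inefficiency
of order $n^{-1/2}$ has no statistical cost, while any constant inefficiency
slows the rate to $n^{-1/3}$.
\end{remark}

\begin{remark}
Part (b) applies to minimizing the pooled loss under a fairness constraint. Fix
$\mu$ and $B$, and take the two-group instances with $\eta=1/100$. In these
instances $F_1-F_2\to0$ uniformly on bounded sets, so $w^\star$ minimizes
$(F_1+F_2)/2$ up to $\eta+o(1)$. By \eqref{eq:dual}, an output that matches the
pooled loss of $w^\star$ up to $o(1)$ has inefficiency below $1/60$ for large $n$.
With constant probability, a learner must therefore miss this loss or violate the
constraint $\Fair(w)\le\Fair(w^\star)$ by an amount of order $n^{-1/3}$. The level
$\Fair(w^\star)$ is the same for all the instances, so revealing it does not help.
\end{remark}

\section{Concluding remarks}

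Pareto efficiency is usually defended on grounds of welfare. For regularized
linear classifiers with spread scores, it also has a statistical benefit: it
lowers the worst-case sample size for exact group fairness from $\varepsilon^{-3}$
to about $\varepsilon^{-2}$.

The results have three main limitations. Inefficiency is measured with the ridge
term included, and the proofs rely on this. We do not give an efficient algorithm
for \eqref{eq:est}, although Theorem~\ref{thm:gap} certifies the output of any
algorithm. Finally, our lower bound on the front uses many groups, and the exact
rate on the front for a small number of groups remains open. An extension to
learned representations would require a new argument, since we use that the
features are fixed.

\appendix

\section{Generalization analysis}\label{app:upper}

We derive Theorem~\ref{thm:gap} from a geometric statement that does not involve
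the losses. Let $H=\conv\{\pm x_1,\dots,\pm x_N\}$. When the cells involve labels,
we condition on the labels in its proof, so that the cells are independent i.i.d.\
samples.

\begin{proposition}[Acceptance rates near the hull of the data]\label{prop:hull}
Fix $A\ge1$, assume $\|x\|\le1$, and write $r(w)=\dist(w,AH)$. With probability at
least $1-1/N$, for all $B\ge1$, $\beta\ge0$ and all $w$ that are
$(B,\beta)$-spread under $P$ or under $\hP$,
\[
\max_c|p_c(w)-\widehat p_c(w)|\lesssim
\varepsilon:=\beta+\tau+\Big(\frac{AB\sqrt{\log N}\,\log n}{n}\Big)^{1/2}
+\Big(\frac{B^2r(w)^2}{n}\Big)^{1/3}.
\]
\end{proposition}

The idea is to perturb $w$ by Gaussian noise of size $\sigma$. This changes the
decision for a fraction of order $B\sigma$ of each cell. For $w\in AH$, describing
the perturbed model costs only about $A/\sigma$ in relative entropy. The product of
variance and cost is then about $AB$ at every scale, which yields a parametric
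rate. At distance $r$ from the hull the cost increases by $r^2/\sigma^2$, which
produces the cube root.

There are at most $N$ cells, and $\varepsilon$ decreases with $n\ge3$. It thus
suffices to treat one cell, with failure probability $N^{-2}$ and with $n$
replaced by the size of that cell. In Sections~\ref{app:prior}--\ref{app:chain} we
denote its laws by $P$ and $\hP$, and its points by $X_1,\dots,X_n$. A number is
\emph{dyadic} if it is an integer power of two.

\subsection{The cost of describing a perturbed model}\label{app:prior}
We use the majorizing measure theorem in the following form
\cite[Chapter~2]{talagrand}. For a nonempty bounded $T\subset\R^d$, let
$\omega(T)=\E\sup_{v\in T}\ip gv$, with $g$ standard Gaussian. There are nonempty
sets $T_k\subset T$, $k\ge0$, such that $|T_k|\le2^{2^k}$ and
\begin{equation}\label{eq:mm}
\sup_{v\in T}\sum_{k\ge0}2^{k/2}\dist(v,T_k)\lesssim\omega(T).
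\end{equation}

\begin{lemma}[Priors for all scales]\label{lem:prior}
For a nonempty bounded $T\subset\R^d$, there are probability measures $\pi_\sigma$
and numbers $\kappa_\sigma(v)\ge0$, indexed by dyadic $\sigma$ and $v\in T$, such
that for all $w\in\R^d$ and $v\in T$,
\[
\KL\big(\mathcal N(w,\sigma^2I)\,\|\,\pi_\sigma\big)
\le3+\kappa_\sigma(v)+\frac{\|w-v\|^2}{\sigma^2},\qquad
\sum_\sigma\sigma\,\kappa_\sigma(v)\lesssim\omega(T).
\]
\end{lemma}

\begin{proof}
Take $T_k$ as in \eqref{eq:mm}, and set
\[
\pi_\sigma=\sum_{k\ge0}\frac{2^{-k-1}}{|T_k|}\sum_{u\in T_k}\mathcal N(u,\sigma^2I).
\]
Write $d_k=\dist(v,T_k)$, and let $k(\sigma)$ be the least $k$ with
$d_k\le\sigma2^{k/2}$. It exists because $T$ is bounded. For $k=k(\sigma)$, bound
$\pi_\sigma$ from below by its component centered at the point of $T_k$ nearest to
$v$. The relative entropy is then at most
\[
\log(2^{k+1}|T_k|)+\frac{(d_k+\|w-v\|)^2}{2\sigma^2}
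\le2^{k+1}+2^k+\frac{\|w-v\|^2}{\sigma^2}.
\]
This gives the first claim with
$\kappa_\sigma(v)=3\cdot2^{k(\sigma)}\one\{k(\sigma)\ge1\}$.

If $k(\sigma)=k\ge1$, then $\sigma<2^{-(k-1)/2}d_{k-1}$. The dyadic numbers below
this value sum to at most twice this value. Hence
$\sum_\sigma\sigma\kappa_\sigma(v)\le12\sum_{k\ge1}2^{(k-1)/2}d_{k-1}$, and
\eqref{eq:mm} concludes the proof.
\end{proof}

\subsection{Deviations at one scale}
For $u,u'\in\R^d$, let $f_{u,u'}$ be one of the three functions
\begin{equation}\label{eq:three}
h_u,\qquad h_u-h_{u'},\qquad|h_u-h_{u'}|.
\end{equation}
We denote by $[f]_{w,\sigma}$ its average over independent
$u\sim\mathcal N(w,\sigma^2I)$ and $u'\sim\mathcal N(w,4\sigma^2I)$. This is a
function of $x$.

\begin{lemma}[Deviation of perturbed decisions]\label{lem:scale}
With probability at least $1-N^{-2}$, the following holds for all $w\in\R^d$, all
dyadic $\sigma\in[N^{-3},1]$, all dyadic $\theta\in[1/(2N),1/2]$, and the three
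choices in \eqref{eq:three}:
\begin{equation}\label{eq:scale}
\big|(P-\hP)[f]_{w,\sigma}\big|
\le\theta\,(P+\hP)[|f|]_{w,\sigma}+\frac{M_\sigma(w)}{\theta n}.
\end{equation}
Here $M_\sigma(w)=C(\log N+r(w)^2/\sigma^2)+\rho_\sigma(w)$ with $C\ge1$, and the
numbers $\rho_\sigma(w)\ge0$ satisfy
$\sum_\sigma\sigma\rho_\sigma(w)\lesssim A\sqrt{\log N}$.
\end{lemma}

\begin{proof}
Draw an independent sample $X_1',\dots,X_n'$ from $P$, with empirical law $\hP'$.
Let $T$ be $A$ times the convex hull of all the points $\pm x_i$ and $\pm X_i'$.
Then $AH\subset T$ and $\omega(T)\le A\sqrt{2\log(4N)}$. Apply
Lemma~\ref{lem:prior} to $T$,\footnote{To make the choice measurable, first round
the points that generate $T$ to a fixed finite $N^{-3}/A$-net of the unit ball.
This adds at most $N^{-3}\le\sigma$ to $r(w)$, which only changes the constant in
$M_\sigma$.} and set $\pi=\pi_\sigma\otimes\pi_{2\sigma}$. Exchanging $X_i$ and
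$X_i'$ changes neither $\pi$ nor the joint law of the samples.

Fix $\sigma$, $\theta$ and a choice of $f$. For given $(u,u')$, put
$\delta_i=f_{u,u'}(X_i')-f_{u,u'}(X_i)$. An exchange flips the sign of $\delta_i$.
Since $\cosh t\le e^{t^2/2}$, the average of
$\exp(\theta\sum_i\delta_i-\theta^2\sum_i\delta_i^2/2)$ over all exchanges is at
most one. Also $\delta_i^2/2\le|f_{u,u'}(X_i')|+|f_{u,u'}(X_i)|$. Therefore
\[
\Xi=\log\int\exp\Big(\theta n(\hP'-\hP)f_{u,u'}
-\theta^2n(\hP'+\hP)|f_{u,u'}|\Big)\,d\pi(u,u')
\]
satisfies $\E e^\Xi\le1$.

Let $v$ be the projection of $w$ onto $AH$. We apply the variational inequality
$\int\phi\,d\nu\le\KL(\nu\|\pi)+\log\int e^\phi d\pi$, with $\nu$ the law of the
two Gaussian perturbations of $w$. By Lemma~\ref{lem:prior}, for every $w$,
\[
\theta n(\hP'-\hP)[f]_{w,\sigma}-\theta^2n(\hP'+\hP)[|f|]_{w,\sigma}
\le\Xi+6+\kappa_\sigma(v)+\kappa_{2\sigma}(v)+\frac{2r(w)^2}{\sigma^2}.
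\]

Now take the expectation $\E'$ over the $X_i'$ alone, which replaces $\hP'$ by $P$.
Set $\rho_\sigma(w)=\E'[\kappa_\sigma(v)+\kappa_{2\sigma}(v)]$. The bound on
$\sum_\sigma\sigma\rho_\sigma(w)$ follows from Lemma~\ref{lem:prior}. The variable
$\E'\Xi$ does not depend on $w$, and $\E e^{\E'\Xi}\le1$ by Jensen's inequality.

The same argument applies to $-f$. There are $O(\log^2N)$ choices of
$(\sigma,\theta,\pm f)$. By Markov's inequality and a union bound,
$\E'\Xi\le C\log N$ for all of them with probability at least $1-N^{-2}$. Dividing
by $\theta n$ gives \eqref{eq:scale}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hull}}\label{app:chain}
We work on the event of Lemma~\ref{lem:scale}. Fix $w$, $B$ and $\beta$, and drop
$w$ from the notation. We may assume $\varepsilon<1$, which forces $B<n$. Let
$\sigma_-$ and $\sigma_+$ be the largest dyadic numbers not exceeding
$\varepsilon/B$ and $1/B$, respectively. Since $\varepsilon\ge n^{-1/2}$, both lie in
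$[N^{-3},1]$. Below, $\sigma$ ranges over the $J$ dyadic numbers in
$[\sigma_-,\sigma_+]$. We have $J\le2+\log_2(1/\varepsilon)$, so that
$J\lesssim\log n$ and $J\varepsilon\lesssim1$.

\myparagraph{Step 1: few decisions change}
Define
\[
G_\sigma=[h_u]_{w,\sigma},\qquad D_\sigma=[|h_u-h_{u'}|]_{w,\sigma},\qquad
\varphi_\sigma=|G_\sigma-h_w|.
\]
Thus $\varphi_\sigma(x)$ is the probability that the perturbation changes the
decision at $x$. The perturbation adds to the score a centered Gaussian of
variance at most $\sigma^2$. With $g$ a standard real Gaussian,
\[
\varphi_\sigma(x)\le\min\big\{\tfrac12,\ \Pr(\sigma|g|\ge|\ip wx|)\big\}.
\]
By independence,
$D_\sigma=\varphi_\sigma+\varphi_{2\sigma}-2\varphi_\sigma\varphi_{2\sigma}$.
Hence $\varphi_\sigma\le D_\sigma\le\varphi_\sigma+\varphi_{2\sigma}$.

Let $Q\in\{P,\hP\}$ be a law under which $w$ is spread. Since
$\beta\le\varepsilon<2B\sigma$, we get $Q\varphi_\sigma\le B\sigma+\beta\le3B\sigma$,
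and likewise $Q\varphi_{2\sigma}\le6B\sigma$. So $QD_\sigma\le9B\sigma$. Applying
\eqref{eq:scale} to $D_\sigma$ with $\theta=1/2$ gives
\[
(P+\hP)D_\sigma\le2QD_\sigma+|(P-\hP)D_\sigma|
\le18B\sigma+\tfrac12(P+\hP)D_\sigma+2M_\sigma/n .
\]
Consequently,
\begin{equation}\label{eq:var}
(P+\hP)D_\sigma\le36B\sigma+4M_\sigma/n .
\end{equation}

\myparagraph{Step 2: telescoping}
We decompose
\[
h_w=(h_w-G_{\sigma_-})+\sum_{\sigma<\sigma_+}(G_\sigma-G_{2\sigma})+G_{\sigma_+}.
\]
Let $\theta$ be the largest dyadic number not exceeding
$\min\{1/2,(M_\sigma/(nB\sigma))^{1/2}\}$. It is admissible because
$M_\sigma\ge1$ and $B\sigma\le1$. By \eqref{eq:scale} and \eqref{eq:var},
\[
|(P-\hP)(G_\sigma-G_{2\sigma})|\lesssim
\sqrt{B\sigma M_\sigma/n}+M_\sigma/n .
\]
The same bound, at $\sigma=\sigma_+$, holds for $|(P-\hP)G_{\sigma_+}|$, because
$(P+\hP)G_{\sigma_+}\le2\le4B\sigma_+$. For the first term of the decomposition,
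we use $|h_w-G_{\sigma_-}|\le D_{\sigma_-}$ and \eqref{eq:var}. Altogether,
\[
|(P-\hP)h_w|\lesssim\varepsilon+\sum_\sigma\sqrt{\frac{B\sigma M_\sigma}n}
+\sum_\sigma\frac{M_\sigma}n .
\]

\myparagraph{Step 3: summation}
Write $\Omega=A\sqrt{\log N}$. By the definition of $\varepsilon$,
\[
\tau\le\varepsilon,\qquad B\Omega(\log n)/n\le\varepsilon^2,\qquad
B^2r^2/n\le\varepsilon^3 .
\]
In the first sum, the terms coming from $\log N$ and from $r^2/\sigma^2$ form
geometric series. We bound those coming from $\rho_\sigma$ by the Cauchy--Schwarz
inequality. Since $\sigma_+\le1/B$ and $\sigma_->\varepsilon/(2B)$,
\[
\sum_\sigma\sqrt{\frac{B\sigma M_\sigma}n}
\lesssim\tau+\sqrt{\frac{B^2r^2}{\varepsilon n}}+\sqrt{\frac{JB\Omega}n}
\lesssim\varepsilon .
\]
For the second sum, $\sum_\sigma\rho_\sigma\lesssim\Omega/\sigma_-$ gives
\[
\sum_\sigma\frac{M_\sigma}n
\lesssim J\tau^2+\frac{B^2r^2}{\varepsilon^2n}+\frac{B\Omega}{\varepsilon n}
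\lesssim\varepsilon .
\]
This proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
The optimality condition for $\hw_\lambda$ reads
$\mu\hw_\lambda=-\sum_iq_is_ix_i$. Here $q$ is the probability vector that
$\lambda$ induces on the training points, and $s_i\in[-1,1]$ is a subgradient of
$\ell(\cdot,y_i)$. Hence the whole empirical front lies in $\mu^{-1}H$.

Given $w$, choose $\lambda$ attaining $\hI(w)$ in \eqref{eq:dual}. Strong
convexity gives $\|w-\hw_\lambda\|^2\le2\hI(w)/\mu$.
Proposition~\ref{prop:hull} therefore applies with $A=1/\mu$ and
$r(w)^2\le2\hI(w)/\mu$. Assumption~\ref{as:metric} turns its conclusion into the
stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:select}}\label{app:select}
Choose $\lambda$ attaining $\cI(w^\star)$ in \eqref{eq:dual}, so that
$\|w^\star-w_\lambda\|^2\le2\eta/\mu$. The subdifferential of an expectation of
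convex, uniformly Lipschitz functions consists of the expectations of measurable
selections of subgradients \cite{bertsekas}. There are thus subgradients
$s_a(x,y)\in[-1,1]$ of $\ell(\cdot,y)$ at $\ip{w_\lambda}x$ with
$\mu w_\lambda+\sum_a\lambda_aP_a[s_ax]=0$.

Since $\eta\le1$ and $\tau^2\le\mu$, we have $\eta^+\le(1+C_0)^2$. Define $R$ by
$\mu R^2/2=1+(1+C_0)^2$, and write $Z_a=\hF_a-F_a$. With probability at least
$1-1/N$, the following hold for all groups and cells:
\begin{enumerate}
\item[(i)] $\|(\hP_a-P_a)[s_ax]\|\le C_0\tau$;
\item[(ii)] $|Z_a(w^\star)-Z_a(w_\lambda)|\le C_0\tau\|w^\star-w_\lambda\|$;
\item[(iii)] $|Z_a(w)-Z_a(v)|\le CR\tau$ whenever $\|w\|,\|v\|\le R$;
\item[(iv)] the distribution functions of $\ip{w^\star}x$ under $P_c$ and $\hP_c$
differ by at most $2\tau$.
\end{enumerate}
Statement (i) follows from a second moment bound and McDiarmid's inequality, and
(ii) from Hoeffding's inequality. Statement (iii) is the Rademacher bound for
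Lipschitz losses of linear predictors \cite{bm}. For (iv), the
Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} bounds the probability of a
deviation larger than $t$ by $2e^{-2nt^2}$. Each statement uses a union bound over
at most $N$ groups or cells. We intersect this event with that of
Theorem~\ref{thm:gap}.

\myparagraph{Feasibility}
By (i), $\hF_\lambda$ has a subgradient of norm at most $C_0\tau$ at $w_\lambda$.
Strong convexity gives
\begin{equation}\label{eq:close}
\|\hw_\lambda-w_\lambda\|\le\frac{C_0\tau}\mu,\qquad
\hF_\lambda(w_\lambda)-\hF_\lambda(\hw_\lambda)\le\frac{C_0^2\tau^2}{2\mu}.
\end{equation}
Together with (ii), this yields
\[
\hI(w^\star)\le\eta+C_0\tau\sqrt{2\eta/\mu}+C_0^2\tau^2/(2\mu)\le\eta^+ .
\]
By (iv), $w^\star$ is $(B,4\tau)$-spread under $\hP$, so it is feasible for
\eqref{eq:est}. Statement (iv) also gives
$\hFair(w^\star)\le\Fair(w^\star)+8\tau$.

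\myparagraph{Fairness in part (a)}
Theorem~\ref{thm:gap} and the optimality of $\hw$ give
$\Fair(\hw)\le\Fair(w^\star)+C\cE(B,\eta^+)$. We may assume $\cE(B,0)\le1$, since
two values of $\Fair$ differ by at most $4$. Now
$\eta^+\lesssim\eta+\tau^2/\mu$, and
\[
\Big(\frac{B^2\tau^2}{\mu^2n}\Big)^{1/3}
=\Big(\frac{B\sqrt{\log N}}{\mu n}\Big)^{2/3}\le\cE(B,0)^{4/3}\le\cE(B,0).
\]
Hence $\cE(B,\eta^+)\lesssim\cE(B,\eta)$.

\myparagraph{Efficiency}
Let $\hI(w)\le\eta^+$, and let $\nu\in\Delta_S$ attain $\hI(w)$. Then
$\mu\|w\|^2/2\le\hF_\nu(w)\le1+\eta^+$ and $\mu\|w_\nu\|^2/2\le F_\nu(0)\le1$, so
both models have norm at most $R$. By (iii),
\[
\cI(w)\le F_\nu(w)-F_\nu(w_\nu)\le\hF_\nu(w)-\hF_\nu(w_\nu)+CR\tau
\le\eta^++CR\tau\le\eta+C'\tau/\sqrt\mu,
\]
where $C'$ is an absolute constant. This proves the efficiency claims in both
parts.

\myparagraph{Fairness in part (b)}
Here $w^\star=w_\lambda$. By \eqref{eq:close}, the decisions of $\hw_\lambda$ and
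$w^\star$ differ only where $|\ip{w^\star}x|\le C_0\tau/\mu$. This region has
empirical mass at most $C_0B\tau/\mu+4\tau$ in every cell. Therefore
\[
\hFair(\widetilde w)\le\hFair(\hw_\lambda)\le\Fair(w^\star)+CB\tau/\mu .
\]
Applying Theorem~\ref{thm:gap} to $\widetilde w$, for which
$\hI(\widetilde w)=0$, completes the proof. \qed

\section{Lower bound analysis}\label{app:lower}

Both terms of the lower bound come from one construction. A rare part of one group
lies near the threshold, and treating it well requires learning many signs. A
model can realize these signs by leaving the front, or by reweighting other
groups. Throughout, all labels equal $1$, $\ell(s)=\log(1+e^{-s})$ and
$\Fair=\max_ap_a-\min_ap_a$.

\subsection{A family of instances}
Fix finitely many \emph{levels} $q>0$, with sum at most $1/100$, any two of which
differ by a factor of at least two. Level $q$ owns $m_q$ coordinates, where
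$1\le m_q\le nq$. There is one more coordinate, with unit vector $e_0$. For a
coordinate $j$ of level $q$, set
\[
\pi_j=\frac q{m_q},\qquad\gamma_j=\frac{12q}B\le1,\qquad
b_j=\frac1{4\sqrt{n\pi_j}}\le\frac14,\qquad
x_j^\pm=\frac{-\sqrt\mu\,\gamma_je_0\pm e_j}2 .
\]
Let $V=-V$ be a finite set of vectors orthogonal to $e_0$, of norm at most one,
with $0\in V$. For each $v\in V$, one group is the point mass at
$z_v=(\sqrt\mu\,e_0+v)/2$.

The remaining group, called group 1, depends on a sign vector $\xi$. It puts mass
$\pi_j(1\pm\xi_jb_j)/2$ on $x_j^\pm$, and the rest of its mass on $z_0$. Adding
copies of the group at $z_0$ changes neither the metrics nor the inefficiencies,
so we can increase the number of groups freely.

Write $w=\alpha e_0/\sqrt\mu+t$ with $t\perp e_0$. Then
\[
\ip w{z_v}=\frac{\alpha+\ip tv}2,\qquad
\ip w{x_j^\pm}=\frac{-\alpha\gamma_j\pm t_j}2,\qquad
\frac\mu2\|w\|^2=\frac{\alpha^2}2+\frac\mu2\|t\|^2 .
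\]
We say that $w$ \emph{realizes} a sign vector $\zeta$ if
\begin{equation}\label{eq:realize}
\tfrac16\le\alpha\le\tfrac14,\qquad\zeta_jt_j\ge\gamma_j\ \text{ for all }j,\qquad
\ip w{z_v}\ge\tfrac1{24}\ \text{ for all }v\in V .
\end{equation}
Finally, put
\[
\Lambda=\sum_j\pi_jb_j=\frac14\sum_q\sqrt{\frac{m_q\,q}n}.
\]

\begin{lemma}[Reduction to learning signs]\label{lem:signs}
Let $B\ge24$. For each $\zeta$, let $w^\zeta$ be a fixed model that realizes
$\zeta$. Then every $w^\zeta$ is $B$-spread in every instance $\xi$. Moreover:
\begin{enumerate}
\item[(i)] For every learner $\hw$, there is an instance $\xi$ in which, with
probability at least $1/5$, either $\cI(\hw)>1/60$ or
$\Fair(\hw)\ge\Fair(w^\xi)+\Lambda/6$.
\item[(ii)] In some instance,
$\max_\zeta|\Fair(w^\zeta)-\hFair(w^\zeta)|\ge\Lambda/12$ with probability at
least $1/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Spread.} Under $w^\zeta$, the point-mass groups have scores at least
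$1/24\ge1/B$, so they meet the condition. In group 1, the point $x_j^\pm$ has
absolute score at least $\gamma_j/3$, and $z_0$ has score at least $1/12$. Only
levels $q\le B\gamma/4$ can therefore have scores in $[-\gamma,\gamma]$, and they
sum to at most $B\gamma/2$. The point $z_0$ contributes at most
$\one\{\gamma\ge1/12\}\le B\gamma/2$.

\emph{Models with $\alpha>0$.} The model $w^\xi$ rejects only the lighter point of
each pair $x_j^\pm$, so $\Fair(w^\xi)=\sum_j\pi_j(1-b_j)/2$. Any $w$ with
$\alpha>0$ accepts $z_0$, so $\Fair(w)\ge1-p_1(w)$. It rejects at least one point
of each pair, because the two scores have a negative sum. If $\xi_jt_j\le0$, it
rejects the heavier one. Hence
\begin{equation}\label{eq:regret}
\Fair(w)-\Fair(w^\xi)\ge L_\xi(w):=\sum_j\pi_jb_j\one\{\xi_jt_j\le0\}.
\end{equation}

\emph{Models with $\alpha\le0$.} If some $z_v$ has a positive score, then $z_{-v}$
has a negative score. In that case $\Fair(w)=1$, and \eqref{eq:regret} still holds.

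Otherwise all the $z_v$ have nonpositive scores, so every group loss is at least
$0.99\log2$. Compare $w$ with the model given by $\alpha=1/4$ and $t=0$. Since
$\ell(s)\le\log2-s/2+s^2/8$, its loss on each point-mass group is at most
$\log2-15/512$. Its scores all lie in $[-1/8,1/8]$, so its loss on group 1 is
larger by at most $1/400$. Thus
\[
\cI(w)\ge\frac{15}{512}-\frac1{400}-\frac{\log2}{100}>\frac1{60}.
\]

\emph{Testing.} We follow Assouad's method \cite{tsybakov}. Two instances that
differ only in $\xi_j$ generate samples with relative entropy
\[
n\pi_jb_j\log\frac{1+b_j}{1-b_j}\le\frac83\,n\pi_jb_j^2=\frac16 .
\]
By Pinsker's inequality, their total variation distance is below $1/3$. When $\xi$
is uniform, the output of any learner therefore has $\xi_jt_j\le0$ with probability
at least $1/3$. So $\E L_\xi(\hw)\ge\Lambda/3$. As $L_\xi\le\Lambda$, it follows
that $L_\xi(\hw)\ge\Lambda/6$ with probability at least $1/5$. The same is then
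true for some fixed $\xi$, which proves (i).

For (ii), apply this argument to the learner that minimizes $\hFair$ among the
models $w^\zeta$. Its output has $\alpha>0$, so \eqref{eq:regret} holds. The left
side of \eqref{eq:regret} is at most twice the maximum in (ii).
\end{proof}

\subsection{Realizing signs away from the front}\label{app:off}
Take $V=\{0\}$, which gives two groups, and the single level
\[
q=\frac1{100}\Big(\frac{B^2\eta}{\mu n}\Big)^{1/3},\qquad m_q=\lfloor nq\rfloor .
\]
We have $q\le1/100$, because $B^2/\mu\le(B/\mu)^2\le n$. Suppose that $nq\ge1$,
which holds if $\eta\ge1/n$ and $n$ is large. Then $m_q\ge nq/2$, and so
$\Lambda\ge q/6$.

The minimizer of the loss of the group at $z_0$ has $t=0$ and
$2\alpha=(1+e^{\alpha/2})^{-1}$. Hence $\alpha\in[1/6,1/4]$. Let $w^\zeta$ have
this $\alpha$, and $t_j=\gamma_j\zeta_j$. It realizes $\zeta$. The empirical and
population losses of this group coincide, so \eqref{eq:dual} gives
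\[
\max\{\cI(w^\zeta),\hI(w^\zeta)\}\le\frac\mu2\|t\|^2
\le\frac{72\,\mu nq^3}{B^2}\le\eta .
\]

\subsection{Realizing signs on the front}\label{app:on}
Let $J=\lfloor(\log_2n)/8\rfloor$, and take the $J$ levels $q=2^{-i}$ with
$J<i\le2J$. Set
\[
\nu_q=\frac{72\,\mu\sqrt J\,q}B,\qquad
m_q=J\Big\lfloor\frac1{J\nu_q}\Big\rfloor .
\]
For large $n$, the levels sum to at most $1/100$, and
$\nu_q\le3\mu\sqrt J\,2^{-J}\le\min\{\mu/3,1/J\}$. Since $q\ge n^{-1/4}$ and
$B/\mu\le n^{1/4}$,
\[
\frac1{2\nu_q}\le m_q\le\frac1{\nu_q}\le n^{1/2}\le nq .
\]
In particular, $m_q\,q\ge B/(144\mu\sqrt J)$, and therefore
\[
\Lambda\ge\frac{J^{3/4}}{48}\sqrt{\frac B{\mu n}} .
\]

Split the coordinates of each level into blocks of size $J$. Let $V$ contain $0$
and all vectors that are supported on one block and have entries $\pm1/\sqrt J$ on
it. This gives at most $2+n^{1/2}2^J\le n$ groups.

Given $\zeta$, select in each block the vector $v\in V$ whose signs agree with
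$\zeta$. Give its group the weight $\lambda_v=\nu_q$, where $q$ is the level of the
block. These weights sum to at most $\sum_qm_q\nu_q/J\le1$. Give the remaining
weight to $v=0$, and let $w^\zeta$ minimize the weighted loss. Only point masses
receive weight, so $w^\zeta$ depends on neither $\xi$ nor the sample, and
\[
\cI(w^\zeta)=\hI(w^\zeta)=0 .
\]

It remains to check \eqref{eq:realize}. The optimality condition is
\[
\mu w^\zeta=\sum_v\lambda_vs_vz_v,\qquad
s_v=\big(1+e^{\ip{w^\zeta}{z_v}}\big)^{-1}\in(0,1).
\]
The selected vectors are orthonormal. For a selected $v$, and for $v=0$,
\[
\ip{w^\zeta}{z_v}=\frac14\sum_{v'}\lambda_{v'}s_{v'}
+\frac{\lambda_vs_v\|v\|^2}{4\mu}\in\Big[0,\frac13\Big],
\]
and so $s_v\in[1/3,1/2]$. It follows that
$\alpha=\frac12\sum_v\lambda_vs_v\in[1/6,1/4]$. For a coordinate $j$ of level $q$
in the block of a selected $v$,
\[
\zeta_jt_j=\frac{\nu_qs_v}{2\mu\sqrt J}\ge\frac{12q}B=\gamma_j .
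\]
Finally, the restriction of $t$ to a block of level $q$ has norm at most
$\nu_q/(4\mu)\le1/12$. Every $v\in V$ thus has
$\ip{w^\zeta}{z_v}\ge(1/6-1/12)/2=1/24$. Hence $w^\zeta$ realizes $\zeta$.

\subsection{Proof of Theorem~\ref{thm:lower}}
With $S=n$ we have $N=n^2$. Since $B/\mu\ge1$,
\[
\cE(B,\eta)\lesssim\max\Big\{(\log n)^{3/4}\sqrt{\frac B{\mu n}},\
\Big(\frac{B^2\eta}{\mu n}\Big)^{1/3}\Big\}.
\]
If the first term is the larger, we use the instances of Section~\ref{app:on}.
Otherwise the second term is at least $n^{-1/2}$. The condition $nq\ge1$ of
Section~\ref{app:off} then holds for large $n$, and we use those instances. In both
cases we add copies of the group at $z_0$ until there are $n$ groups.

We obtain $\Lambda\gtrsim\cE(B,\eta)$, and all the models $w^\zeta$ have empirical
and population inefficiency at most $\eta$. Part (ii) of Lemma~\ref{lem:signs}
gives (a), and part (i) gives (b) with $w^\star=w^\xi$. The statement for $S=2$
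follows in the same way from Section~\ref{app:off} alone. \qed

\end{document}
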